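# A Near-Capacity Converse for Coded Kalman Filtering over Rank-One Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable Gauss-Markov source can be tracked with finite mean square error over a rank-one Gaussian channel with feedback exactly when the capacity exceeds the sum of the logarithms of its unstable eigenvalue magnitudes. This paper bounds the error when the excess capacity $\varepsilon$ is small. Suppose that the source has dimension $k\ge2$ and unit process noise covariance, and that the singular values of its gain matrix lie in $[a,b]$ with $a>1$. We prove that for $\varepsilon\le(ab)^{-5}$ every zero-delay code, linear or not, has prediction error at least $c_ka^2/\varepsilon$, where $c_k>0$ depends only on $k$. For isotropic sources this exceeds the causal rate-distortion bound by a factor of order $\mathrm{SNR}^{1/k}$. For $k=2$ and a normal gain matrix, a linear code attains the new bound to within an absolute constant as $\varepsilon\to0$. Closeness to capacity is essential: at $\varepsilon=5$ nats, nonlinear codes beat all linear codes on isotropic planar sources by a factor that grows without bound in $a$.

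## I. Introduction

A remote estimator of an unstable plant needs a link whose capacity exceeds the rate at which the plant generates uncertainty. When power is scarce, the link operates only slightly above that rate, and the estimation error is large. The designer then needs to know how much of this error is unavoidable and how much a better code could remove.

For a scalar source and a scalar additive white Gaussian noise (AWGN) channel with feedback, the answer is classical. Sending the rescaled estimation error, as in the Schalkwijk-Kailath (SK) scheme [1], is optimal [2], [3].

For vector sources, most results concern whether the error is finite. Han, Sabag, Kostina and Hassibi [4] showed that a linear encoder with a Kalman filter decoder achieves finite error over a rank-one channel at every capacity above the data-rate threshold of [5]. They later studied channels of higher rank, and proposed the tradeoff between distortion and capacity for linear codes as a further problem [6]. Jin, Li, Hara and Chen [7] recently characterized when linear time-invariant codes achieve finite error over parallel channels.

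The standard converse for the size of the error is the causal rate-distortion function [2], [3], [8], [9], which depends on the channel only through its capacity. Freudenberg, Middleton and Braslavsky [10] proved that linear strategies are optimal for a scalar plant output at one terminal time, which does not bound the steady-state cost tightly. Shannon [11] pointed out that codes which reduce dimension must be discontinuous, and Ziv and Zakai [12] improved the rate-distortion bound for short codes. We know of no earlier converse that beats the causal rate-distortion bound by an unbounded factor in the setting of [4].

This paper proves such a converse near the threshold, for sources with at least two expanding modes. With exactly two modes and a normal gain matrix, it is tight up to a factor that depends only on the condition number of the process noise. The large gap between linear codes and the rate-distortion bound is therefore, in this regime, a weakness of the bound.

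The proof shows that a code with much smaller error would have to behave like the scalar SK scheme, in that each normalized output would repeat the magnitude of the previous channel noise. A second expanding mode makes this impossible, because the normalized output varies with the state much more slowly than the apparent noise does.

Section II defines the model, Section III states the results, and Section IV proves them.

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $x_\pm=\max(\pm x,0)$, and $\varphi$ is the standard normal density. We write $Y^t=(Y_0,\dots,Y_t)$, $\operatorname{mmse}(\Theta|\mathcal G)=\mathbb E|\Theta-\mathbb E[\Theta|\mathcal G]|^2$ and $\operatorname{avg}x_t=\limsup_{n}\frac1n\sum_{t<n}x_t$. Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on the source dimension $k$.

## II. Problem Setup

**Definition 1** (AWGN Channel). The channel maps $X_t\in\mathbb R$ to
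$$Y_t=X_t+Z_t,\tag{1}$$
where the $Z_t$ are i.i.d. $\mathcal N(0,1)$. Its capacity at power $p$ is $C=\frac12\log(1+p)$.

The multiple-input single-output and single-input multiple-output channels of [4] reduce to (1) by whitening and projection. The discarded output components are pure noise seen by both terminals. The common randomness in Definition 3 accounts for them.

**Definition 2** (Gauss-Markov Source). The state $S_t\in\mathbb R^k$ obeys
$$S_{t+1}=AS_t+W_t,\tag{2}$$
where $S_0,W_0,W_1,\dots$ are i.i.d. $\mathcal N(0,Q)$ and independent of the channel noise.

**Assumption 1.** $k\ge2$, and the smallest and largest singular values $a$ and $b$ of $A$ satisfy $a>1$.

**Assumption 2.** $qI\preceq Q\preceq\bar qI$ with $q>0$.

For diagonal $A$, the number $a$ is the magnitude of the slowest mode.

**Definition 3** (Zero-Delay Feedback Code). The encoder sends $X_t=f_t(S^t,Y^{t-1},U,U')$, where the $f_t$ are measurable. The common randomness $U$ and private randomness $U'$ are independent of the source and the channel noise. The inputs satisfy
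$$\operatorname{avg}\mathbb EX_t^2\le p.\tag{3}$$
The decoder predicts $S_t$ from $\mathcal F_t=\sigma(U,Y^{t-1})$. Its error is $D_t=\operatorname{mmse}(S_t|\mathcal F_t)$, and $D=\limsup_tD_t$. The code is *linear* if the $f_t$ are linear and $(U,U')$ is Gaussian.

Let $D^*$ and $D_{\rm lin}$ be the infima of $D$ over all codes and over linear codes. We study them as functions of the excess capacity
$$\varepsilon=C-\log|\det A|>0.\tag{4}$$

## III. Main Results

The main result applies to nonlinear, time-varying and randomized codes.

**Theorem 1** (Converse). *For each $k\ge2$ there is $c_k>0$ such that, under Assumptions 1 and 2, if $0<\varepsilon\le(ab)^{-5}$ then*
$$D^*\ge c_k\,\frac{q\,a^2}{\varepsilon}.\tag{5}$$

To compare (5) with earlier bounds, call a source *isotropic* if $A/a$ is orthogonal and $Q=I$. The causal rate-distortion bound [3], [9] for such a source is
$$D_{\rm rd}=\frac{k}{1-e^{-2\varepsilon/k}}\le k+\frac{k^2}{2\varepsilon}.\tag{6}$$
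Since $a^{2k}=e^{-2\varepsilon}(1+p)$, Theorem 1 gives
$$D^*/D_{\rm rd}\gtrsim(1+p)^{1/k}\qquad\text{for }\varepsilon\le a^{-10}.$$
The value (6) is attained over $k$ parallel AWGN channels of capacity $C/k$ each, by sending one coordinate of the error on each channel. Hence no converse that uses only the capacity can yield (5).

The next theorem evaluates a code of the type used in [4], after a time-varying orthogonal change of coordinates.

**Theorem 2** (Two Modes). *Under Assumptions 1 and 2, let $k=2$ and let $A$ be normal. For every $\varepsilon>0$,*
$$D_{\rm lin}\le\frac{2\bar qa^2}{\varepsilon}\left(1+4\varepsilon+\frac{8\varepsilon}{a^2-1}\right).\tag{7}$$

**Corollary 1.** *In the setting of Theorem 2, $\limsup_{\varepsilon\to0}D_{\rm lin}/D^*\le(2/c_2)\,\bar q/q$. If $a\ge2$ and $\varepsilon\le(ab)^{-5}$, then*
$$c_2\,\frac{qa^2}{\varepsilon}\le D^*\le D_{\rm lin}\le3\,\frac{\bar qa^2}{\varepsilon}.$$

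Thus the order of the optimal error is set by the slower mode, and the gain from nonlinear coding is bounded uniformly in the SNR.

Strictly stable modes do not affect Theorem 1 or the limit in Corollary 1. If $A=\operatorname{diag}(A_s,A_u)$, both apply with the parameters of the unstable block. Indeed, the encoder can simulate the stable block from the unstable trajectory and $U'$. Conversely, leaving the stable block uncoded adds an error that does not depend on $\varepsilon$.

The last result shows that some upper bound on $\varepsilon$ is needed in Theorem 1.

**Theorem 3** (Away from Capacity). *For an isotropic source with $k=2$ and $a>1$, if $\varepsilon\ge5$ then $D^*\le16$, whereas $D_{\rm lin}\ge a^2+2$.*

The code in Theorem 3 is a standard spiral mapping [11], [13].

## IV. Proofs

We use four known facts. Fisher information always means $\int|\nabla f|^2/f$.

**(F1)** Adding an independent vector does not increase Fisher information. If $\Gamma\sim\mathcal N(0,I)$ is independent of $\Theta$, then $\frac{d}{ds}h(\Theta+\sqrt s\,\Gamma)$ is half the Fisher information of $\Theta+\sqrt s\,\Gamma$. The product of the Fisher information and the trace of the covariance is at least $k^2$ [14].

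**(F2)** If $u\in W^{1,2}(\mathbb R^k)$ and $\int u^2=1$, then $\int|u|^{2+4/k}\lesssim\int|\nabla u|^2$ [15].

**(F3)** If $u\in W^{1,2}(\mathbb R^k)$ is smooth, then $|u(x)-u(x')|\le|x-x'|\,(M(x)+M(x'))$. Here $M$ is a constant multiple of the Hardy-Littlewood maximal function of $|\nabla u|$, and $\int M^2\lesssim\int|\nabla u|^2$ [16].

**(F4)** If $\mathrm{KL}(f\|g)=d$, then $\int(\sqrt f-\sqrt g)^2\le d$. Also $\int|f-g|\le\sqrt{2d}$ and $\int f|\log(f/g)|\le d+\sqrt{2d}$ (Pinsker's inequalities).

### A. Proof of Theorem 1

#### 1) Preliminaries

Rescale the source so that $q=1$. Fix a code with $D<\infty$ and put
$$\delta=\sqrt{\varepsilon D}/a .$$
We must show that $\delta\gtrsim1$, so we may assume $\delta\le1$. Since $k\ge2$, we have $|\det A|\ge ab$. Together with the hypothesis on $\varepsilon$, this gives
$$\max(e^{-C},\sqrt\varepsilon)\le(ab)^{-1}\le a^{-2},\qquad\sqrt\varepsilon\le a^{-5}.\tag{8}$$

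Let $V_t=e^{-C}Y_t$ be the normalized output. Compute the following under the conditional law given $\mathcal F_t$, so that each is an $\mathcal F_t$-measurable random variable:
$$H_t=h(S_t)+\tfrac k2\log\varepsilon,\qquad m_t=\mathbb E[V_t^2|\mathcal F_t],\qquad\alpha_t=\mathrm{KL}(\text{law of }V_t\,\|\,\varphi),$$
$$\beta_t=I(X_t;Y_t|S_t),\qquad\gamma_t=I(W_t;S_{t+1}|Y_t),\qquad e_t=\alpha_t+\beta_t+\gamma_t.$$
Let $J_t$ be the expected Fisher information of the density of $S_t$ given $\mathcal F_t$. All conditional densities of states below are Gaussian convolutions, so they are positive and smooth.

The first lemma is the entropy balance behind the data-rate theorem [5], [9], with the usually discarded terms retained.

**Lemma 1** (Entropy Balance).
$$\mathbb E[H_{t+1}|\mathcal F_t]-H_t=e_t-\varepsilon-\tfrac12(m_t-1),\tag{9}$$
$$\operatorname{avg}\mathbb Ee_t\le\varepsilon,\qquad\operatorname{avg}J_t\le2\varepsilon,\qquad1/a\le\delta.\tag{10}$$

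*Proof.* Conditionally on $\mathcal F_t$,
$$h(S_{t+1}|Y_t)=h(S_t)-I(S_t;Y_t)+\log|\det A|+\gamma_t,$$
$$I(S_t;Y_t)=h(Y_t)-h(Z_t)-\beta_t=C+\tfrac12(m_t-1)-\alpha_t-\beta_t.$$
These give (9).

We have $H_t\ge h(W_0)+\frac k2\log\varepsilon$ and $\mathbb EH_t\le\frac k2\log(2\pi e\varepsilon D_t/k)$, so $\sup_t\mathbb E|H_t|<\infty$. By (3), $\operatorname{avg}\mathbb Em_t\le1$. Averaging (9) therefore gives the first bound in (10).

Since $Q\succeq I$, the noise $W_t$ has an independent standard Gaussian summand. Hence (F1) gives
$$\mathbb E\gamma_t=h(AS_t+W_t|\mathcal F_{t+1})-h(AS_t|\mathcal F_{t+1})\ge\tfrac12J_{t+1},$$
and the second bound follows. Finally, $D_tJ_t\ge k^2$ by (F1) and Cauchy-Schwarz. Thus $\varepsilon D\ge k^2/2\ge1$. ∎

**Lemma 2** (Log-Density Estimates). *Let $\Theta$ have a positive smooth density $\pi$ given a $\sigma$-field $\mathcal G$. Put $\xi=-\log\pi(\Theta)+\frac k2\log\varepsilon$ and $J=\mathbb E|\nabla\log\pi(\Theta)|^2$.*

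*(i) If $\operatorname{mmse}(\Theta|\mathcal G)\lesssim D$, then $\mathbb E|\xi|^3\lesssim a+J/\varepsilon$.*

*(ii) Let $\mathcal G'\supseteq\mathcal G$. Let $u=f(\xi-w)$, where $w$ is $\mathcal G'$-measurable and $f$ is 1-Lipschitz with $|f|\le5$. Then*
$$\mathbb E\big|u-\mathbb E[u|\mathcal G']\big|\lesssim\sqrt{J\operatorname{mmse}(\Theta|\mathcal G')}.$$

*Proof.* (i) Applying (F2) to $\sqrt\pi$ gives $\mathbb Ee^{-2\xi/k}\lesssim J/\varepsilon$, which bounds $\mathbb E\xi_-^3$.

For $\xi_+$, let $\hat\theta=\mathbb E[\Theta|\mathcal G]$, and let $r$ be the probability density proportional to $(1+|\theta-\hat\theta|^2/D)^{-k}$. Then
$$\xi=\log\frac{r(\Theta)}{\pi(\Theta)}+k\log\Big(1+\frac{|\Theta-\hat\theta|^2}{D}\Big)+\frac k2\log(\varepsilon D)+O(1).$$
Since $\mathbb E[r(\Theta)/\pi(\Theta)]=1$ and $\mathbb E|\Theta-\hat\theta|^2\lesssim D$, the positive parts of the first two terms have bounded third moments. The third term is at most $k\log a$, because $\delta\le1$.

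(ii) Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\mathcal G'$, and define $\xi'$ and $u'$ from it. Apply (F3) to $\sqrt\pi$ and divide by the larger of $\sqrt{\pi(\Theta)}$ and $\sqrt{\pi(\Theta')}$. This gives
$$|u-u'|\lesssim1-e^{-|\xi-\xi'|/2}\le|\Theta-\Theta'|\left(\frac{M(\Theta)}{\sqrt{\pi(\Theta)}}+\frac{M(\Theta')}{\sqrt{\pi(\Theta')}}\right).$$
Both $\Theta$ and $\Theta'$ have density $\pi$ given $\mathcal G$, so each fraction has second moment $\mathbb E\int M^2\lesssim J$. Also $\mathbb E|\Theta-\Theta'|^2=2\operatorname{mmse}(\Theta|\mathcal G')$. The claim follows from Cauchy-Schwarz and $\mathbb E|u-\mathbb E[u|\mathcal G']|\le\mathbb E|u-u'|$. ∎

#### 2) The posterior entropy is nearly constant

By Lemma 1, $H_t$ is nearly a martingale. By Lemma 2, it cannot wander far. Its increments must therefore be small.

**Lemma 3** (Small Increments). $\operatorname{avg}\mathbb E|H_{t+1}-H_t|\lesssim a^{-2}$.

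*Proof.* The Gaussian maximum entropy bound gives $2\alpha_t\ge m_t-1-\log m_t\ge(\sqrt{m_t}-1)^2$. Hence
$$|m_t-1|\lesssim\alpha_t+\sqrt{\alpha_t}.\tag{11}$$
If $\mu_t$ denotes the right side of (9), it follows that $\operatorname{avg}\mathbb E|\mu_t|\lesssim\sqrt\varepsilon$.

Let $\Phi(x)=\sqrt{1+x^2}$, $\Delta_t=H_{t+1}-H_t$ and $K_t=(1+H_t^2+H_{t+1}^2)^{3/2}$. Since $\Phi''\ge1/K_t$ between $H_t$ and $H_{t+1}$,
$$\Phi(H_{t+1})-\Phi(H_t)\ge\Phi'(H_t)\Delta_t+\frac{\Delta_t^2}{2K_t}.$$
Take expectations and average over time. The left side telescopes, and $|\mathbb E[\Phi'(H_t)\Delta_t]|\le\mathbb E|\mu_t|$. Thus $\operatorname{avg}\mathbb E[\Delta_t^2/K_t]\lesssim\sqrt\varepsilon$.

Lemma 2(i), Jensen's inequality and (10) give $\operatorname{avg}\mathbb EK_t\lesssim a$. By Cauchy-Schwarz and (8), $\operatorname{avg}\mathbb E|\Delta_t|\lesssim(a\sqrt\varepsilon)^{1/2}\le a^{-2}$. ∎

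By Lemmas 1 and 3, there is a block of eight consecutive times on which
$$D_t\le2D,\qquad\mathbb Ee_t+J_t\lesssim\varepsilon,\qquad\mathbb E|H_{t+1}-H_t|\lesssim a^{-2}.$$
Relabel these times $0,\dots,7$, so that $\mathcal F_0$ contains the decoder's earlier history. On this block, (11) gives $\mathbb EX_t^2\lesssim e^{2C}$.

We now replace the source by a noiseless one. Put $\Theta_t=A^{t-7}S_7$, so that $\Theta_{t+1}=A\Theta_t$. Let $\pi_t$ be the density of $\Theta_t$ given $\mathcal F_t$, and let $\ell_t$ be the density of $Y_t$ given $(\Theta_t,\mathcal F_t)$. Define
$$\xi_t=-\log\pi_t(\Theta_t)+\tfrac k2\log\varepsilon,\qquad\tilde H_t=\mathbb E[\xi_t|\mathcal F_t],$$
$$\tilde\beta_t=I(X_t;Y_t|\Theta_t,\mathcal F_t)=\mathbb E\,\mathrm{KL}\big(\varphi(\cdot-X_t)\,\|\,\ell_t\big).$$

**Lemma 4** (Noiseless Source). *For $0\le t\le7$,*
$$\mathbb E|\nabla\log\pi_t(\Theta_t)|^2\lesssim\varepsilon,\quad\operatorname{mmse}(\Theta_t|\mathcal F_t)\lesssim D,\quad\mathbb E|\tilde H_t-\tilde H_0|\lesssim a^{-2}.\tag{12}$$
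*For $0\le t\le6$, we have $\tilde\beta_t\lesssim\varepsilon$ and*
$$\xi_{t+1}=\xi_t+\tfrac12(Z_t^2-V_t^2)+\omega_t,\qquad\mathbb E|\omega_t|\lesssim\sqrt\varepsilon.\tag{13}$$

*Proof.* The difference $\Theta_t-S_t=\sum_{i=t}^6A^{t-i-1}W_i$ is independent of $(S_t,\mathcal F_t)$. Its second moment is at most $7\operatorname{Tr}Q\le7D$. This proves the first two bounds in (12). It also shows that $\tilde H_t\ge H_t$, with equality at $t=7$.

The computation leading to (9), applied to $\Theta_t$, gives
$$\mathbb E[\tilde H_{t+1}-\tilde H_t]=\mathbb E\alpha_t+\tilde\beta_t-\varepsilon-\tfrac12\mathbb E[m_t-1].$$
Subtract the expectation of (9) and put $d_t=\mathbb E|\tilde H_t-H_t|$. Then
$$d_t+\tilde\beta_t=d_{t+1}+\mathbb E[\beta_t+\gamma_t].$$
Backward induction from $d_7=0$ gives $d_t+\tilde\beta_t\lesssim\varepsilon$. The last bound in (12) now follows from the choice of the block.

Let $r_t$ be the density of $V_t$ given $\mathcal F_t$. Bayes' rule gives (13) with
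$$\omega_t=-\varepsilon+\log\frac{\varphi(Z_t)}{\ell_t(Y_t)}+\log\frac{r_t(V_t)}{\varphi(V_t)}.$$
The two log-likelihood ratios have means $\tilde\beta_t$ and $\mathbb E\alpha_t$. By (F4), each has mean absolute value $O(\sqrt\varepsilon)$. ∎

#### 3) The output repeats the previous noise

For $t\in\{0,1\}$ put $\eta_t=\xi_t-\tilde H_0-V_t^2/2$. Equation (13) becomes
$$\xi_{t+1}-\tilde H_0=\eta_t+\tfrac12Z_t^2+\omega_t.\tag{14}$$
Since $\Theta_t=A^{-n}\Theta_{t+n}$, we have $\operatorname{mmse}(\Theta_t|\mathcal F_{t+n})\lesssim a^{-2n}D$ for $1\le n\le6$. For $u=f(\eta_t)$ with $f$ as in Lemma 2(ii), it follows that
$$\mathbb E\big|u-\mathbb E[u|\mathcal F_{t+n}]\big|\lesssim\delta a^{1-n}.\tag{15}$$

**Lemma 5** (Tails). *For $t\in\{0,1\}$,*
$$\mathbb P(\eta_t\le-5)+\mathbb E(\eta_t+5)_-\lesssim a^{-2},\tag{16}$$
$$\mathbb P(\eta_t\ge1)\lesssim\delta.\tag{17}$$

*Proof.* Let $\rho(x)=\min(1,x_+)$ and $u=\rho(-4-\eta_t)$. Iterate (13) and drop the terms $-V_j^2/2$ with $j>t$. This gives
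$$\xi_{t+6}-\tilde H_0\le\eta_t+\sum_{j=t}^{t+5}\big(\tfrac12Z_j^2+\omega_j\big).$$
We multiply by $u$ and take expectations.

On the left, $\mathbb E[u(\tilde H_{t+6}-\tilde H_0)]=O(a^{-2})$ by (12). The remaining part is
$$\mathbb E[u(\xi_{t+6}-\tilde H_{t+6})]=\mathbb E\big[(u-\mathbb E[u|\mathcal F_{t+6}])\,\xi_{t+6}\big].$$
The first factor is bounded by 1, so its second moment is $O(a^{-5})$ by (15). The second factor has second moment $O(a)$ by Lemma 2(i). The left side is therefore $O(a^{-2})$.

On the right, $Z_j$ is independent of $u$ for $j>t$. For $j=t$, define $\tilde u$ as $u$ with $V_t$ replaced by $e^{-C}X_t$. Then $\tilde u$ is independent of $Z_t$, and $|u-\tilde u|\le e^{-2C}(|X_tZ_t|+Z_t^2)$. Hence
$$\mathbb E[u(Z_t^2-1)]=\mathbb E[(u-\tilde u)(Z_t^2-1)]=O(e^{-C}).$$
By (8), the right side is at most $\mathbb E[u(\eta_t+3)]+O(a^{-2})$.

We conclude that $\mathbb E[-u(\eta_t+3)]\lesssim a^{-2}$. The integrand is nonnegative, and it equals $2+(\eta_t+5)_-$ when $\eta_t\le-5$. This proves (16).

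For (17), condition (14) on $\mathcal F_{t+1}$ and use $Z_t^2\ge0$ to get
$$\mathbb E[\eta_t|\mathcal F_{t+1}]\le|\tilde H_{t+1}-\tilde H_0|+\mathbb E\big[|\omega_t|\,\big|\,\mathcal F_{t+1}\big].$$
Let $v$ be $\eta_t$ clipped to $[-5,1]$. Since $v\le\eta_t+(\eta_t+5)_-$, bounds (12), (13) and (16) give $\mathbb E(\mathbb E[v|\mathcal F_{t+1}])_+\lesssim a^{-2}\le\delta$. Now (15) with $n=1$ gives $\mathbb Ev_+\lesssim\delta$, which implies (17). ∎

Define
$$N=-2\log\big(\sqrt{2\pi}\,\ell_0(Y_0)\big).$$
This is a function of $(\mathcal F_0,\Theta_1,Y_0)$ that is smooth in $\Theta_1$. It serves as a substitute for $Z_0^2$, since the proof of Lemma 4 shows that $\mathbb E|N-Z_0^2|\lesssim\sqrt\varepsilon$.

By (14), $V_1^2=Z_0^2+2(\eta_0-\eta_1+\omega_0)$. Thus $|V_1^2-N-2(\eta_0-\eta_1)|\le2$ outside an event of probability $O(\sqrt\varepsilon)$. Lemma 5 then gives
$$\mathbb P(\eta_0\ge1\ \text{ or }\ V_1^2<N-14)\lesssim\delta,\tag{18}$$
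$$\mathbb P(\eta_0\le2\ \text{ and }\ V_1^2>N+16)\lesssim a^{-2}.\tag{19}$$

#### 4) A test function with small variation

We use (18) and (19) to construct a function of the state with mass at least $1-O(\delta)$ and total variation $O(\sqrt\varepsilon/a)$. If $\delta$ is small, such a function cannot be concentrated at scale $\sqrt D$.

Write $\theta$ for the value of $\Theta_1$ and $y$ for a candidate value of $Y_0$. Regard $\ell_0$, $N$ and $\eta_0$ as functions of $(\theta,y)$, with the dependence on $\mathcal F_0$ suppressed. Gradients are taken in $\theta$. Put $z=y-X_0$ and
$$\langle f\rangle=\mathbb E\int_{\mathbb R}f\,dy,$$
where the expectation is over $(\mathcal F_0,\Theta_1,X_0)$.

On $\{N\le290\}$ we have $\ell_0\gtrsim1$. Every nonnegative $f(\theta,y)$ therefore satisfies
$$\langle\mathbf 1\{N\le290\}f\rangle\lesssim\mathbb Ef(\Theta_1,Y_0).\tag{20}$$
Call $y$ *exceptional* if $|N-z^2|>1$ and $\min(N,z^2)\le290$. At such a point $|\ell_0-\varphi(z)|\gtrsim1$. By (F4) and $\tilde\beta_0\lesssim\varepsilon$,
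$$\langle\mathbf 1\{y\text{ is exceptional}\}\rangle\lesssim\sqrt\varepsilon\le a^{-2}.\tag{21}$$

*Gradient bounds.* Let $\bar\pi(\theta)=\pi_0(A^{-1}\theta)/|\det A|$ be the density of $\Theta_1$ given $\mathcal F_0$. Then $\nabla\eta_0=-\nabla\log\bar\pi$. By Bayes' rule, $\nabla N=2\nabla\log\bar\pi-2\nabla\log\pi_1$. Hence (12) gives, at $(\Theta_1,Y_0)$,
$$\mathbb E|\nabla\log\bar\pi|\lesssim\sqrt\varepsilon/a,\qquad\mathbb E|\nabla N|^2\lesssim\varepsilon.\tag{22}$$

Let $\psi(v)=\rho(|v|-5)$ and $g(\theta,y)=\mathbb E[\psi(V_1)\,|\,\mathcal F_0,\Theta_1=\theta,Y_0=y]$. We claim that
$$\mathbb E|\nabla g(\Theta_1,Y_0)|\lesssim\sqrt\varepsilon/a.\tag{23}$$
By Bayes' rule, $g=\mathbb E[\psi(V_1)\pi_2(A\theta)|\mathcal F_1]\,/\,\mathbb E[\pi_2(A\theta)|\mathcal F_1]$. The derivatives of $\pi_2$ are uniformly bounded, so we may differentiate under the expectations:
$$\nabla g=\mathbb E\big[(\psi(V_1)-g)\,A^T\nabla\log\pi_2(\Theta_2)\,\big|\,\mathcal F_1,\Theta_1\big].$$
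A variance is at most the mean square distance to any constant, so
$$\mathbb E(\psi(V_1)-g)^2\le\mathbb E\int\big(\psi(e^{-C}s)-\psi(e^{-C}X_1)\big)^2\ell_1(s)\,ds.$$
The squared difference is at most $\min(1,e^{-2C}(s-X_1)^2)$. Also
$$\ell_1(s)\le2\varphi(s-X_1)+2\Big(\sqrt{\ell_1(s)}-\sqrt{\varphi(s-X_1)}\Big)^2.$$
By (F4), $\mathbb E(\psi(V_1)-g)^2\le2e^{-2C}+2\tilde\beta_1$, which is $O((ab)^{-2})$ by (8). Cauchy-Schwarz and (12) now give $\mathbb E|\nabla g|\lesssim(ab)^{-1}b\sqrt\varepsilon$. This proves (23).

*The test function.* Let a superscript $+$ denote evaluation at $y+17$. Define the following functions, which take values in $[0,1]$ and are locally Lipschitz in $\theta$:
$$\chi=\rho(290-N),\qquad\zeta=\rho(2-\eta_0),\qquad G=\chi\zeta g,\qquad T=G\,G^+.$$
The shift is chosen so that wherever one cutoff $\chi$ varies, the other factor nearly vanishes.

*Mass.* If $z\in[-9,-8]$, then $z+17\in[8,9]$. Since $T\ge1-(1-G)-(1-G^+)$,
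$$\langle T\rangle\ge1-\langle\mathbf 1\{8\le|z|\le9\}(1-G)\rangle.$$
At a nonexceptional point with $8\le|z|\le9$, we have $63\le N\le82$, so $\chi=1$. By (20) and (21), the subtracted term is
$$\lesssim a^{-2}+\mathbb E\big[\mathbf 1\{N\ge63\}(1-\zeta\,\psi(V_1))\big].$$
Outside the event in (18), $N\ge63$ implies $|V_1|\ge7$ and hence $\zeta\psi(V_1)=1$. Therefore
$$\langle T\rangle\ge1-O(\delta).\tag{24}$$

*Variation.* We claim that
$$\langle|\nabla T|\rangle+\langle T|\nabla\log\bar\pi|\rangle\lesssim\sqrt\varepsilon/a.\tag{25}$$
By the product rule and the translation invariance of $dy$, the left side is at most
$$\big\langle\chi\,(3|\nabla\log\bar\pi|+2|\nabla g|)\big\rangle+\langle|\nabla\chi^+|\,G\rangle+\langle|\nabla\chi|\,G^+\rangle.$$
The first term is $O(\sqrt\varepsilon/a)$ by (20), (22) and (23). For the second, Cauchy-Schwarz, (20) and (22) give
$$\langle|\nabla\chi^+|\,G\rangle^2\lesssim\varepsilon\,\langle\mathbf 1\{289\le N^+\le290\}\,G\rangle.$$
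Suppose that the last integrand is positive and that neither $y$ nor $y+17$ is exceptional. Then $|z|\le18$ and $16\le|z+17|\le18$. This forces $|z|\le1$, so $N\le2$. By (20) and (21),
$$\langle\mathbf 1\{289\le N^+\le290\}\,G\rangle\lesssim a^{-2}+\mathbb P(N\le2,\ \eta_0\le2,\ |V_1|>5).$$
The probability is $O(a^{-2})$ by (19), so the second term is $O(\sqrt\varepsilon/a)$.

The third term is bounded in the same way. There $16\le|z|\le18$ and $|z+17|\le18$ force $|z+17|\le1$, so $N^+\le2$. This proves (25).

*Conclusion.* Let $\hat\theta=\mathbb E[\Theta_1|\mathcal F_0,Y_0=y]$ and $R=(D+|\theta-\hat\theta|^2)^{1/2}$. The vector field $(\theta-\hat\theta)/R$ has norm at most 1, and its divergence is bounded and at least $(k-1)/R\ge1/R$.

By (20) and (25), $T\bar\pi\in W^{1,1}(\mathbb R^k)$ for almost every history and $y$. Integration by parts in $\theta$ gives
$$\langle T/R\rangle\le\mathbb E\iint|\nabla(T\bar\pi)|\,d\theta\,dy\lesssim\sqrt\varepsilon/a.$$
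By (20) and (12), $\langle TR\rangle\lesssim\sqrt D$. Hence
$$\langle T\rangle^2\le\langle T/R\rangle\,\langle TR\rangle\lesssim\delta.$$
Combined with (24), this gives $1\lesssim\delta+\sqrt\delta$. Thus $\delta\gtrsim1$, which is (5). ∎

### B. Proof of Theorem 2

Rescale so that $\bar q=1$, and let $\Lambda=\operatorname{diag}(b,-a)$. There are orthogonal matrices $O_t$ with $O_{t+1}AO_t^T=\Lambda$:

- If $A$ is symmetric, diagonalize it and alternate the signs of coordinates as needed.
- Otherwise $A/a$ is a rotation, and we take $O_{t+1}=\operatorname{diag}(1,-1)\,O_tA^T/a$.

After replacing $S_t$ by $O_tS_t$, the gain is $\Lambda$ and all noise covariances are at most $I$.

Send $X_t=c^T(S_t-\hat S_t)$, where $\hat S_t$ is the Kalman predictor and
$$c=\sqrt\varepsilon\,\big(\sqrt{b^2-1},\ \sqrt{a^2-1}\big)^T.$$
The error covariances satisfy $P_0\preceq I$ and $P_{t+1}\preceq\mathcal R(P_t)$, where $\mathcal R(P)=\Lambda(P^{-1}+cc^T)^{-1}\Lambda+I$ is monotone.

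Let $\Omega=\sum_{i\ge1}\Lambda^{-i}cc^T\Lambda^{-i}$. Then $\Lambda\Omega\Lambda=\Omega+cc^T$, so $\mathcal R(\Omega^{-1})=\Omega^{-1}+I$. Summing the geometric series gives
$$\operatorname{Tr}\Omega=2\varepsilon,\qquad\det\Omega=\frac{\varepsilon^2(a+b)^2}{(ab+1)^2}\ge\frac{\varepsilon^2}{a^2},\qquad\operatorname{Tr}\Omega^{-1}\le\frac{2a^2}{\varepsilon}.$$

Using the filter gain that is optimal at $\Omega^{-1}$ shows that, for every $E\succeq0$,
$$\mathcal R(\Omega^{-1}+E)\preceq\Omega^{-1}+LEL^T+I,\qquad L=\Lambda(\Omega+cc^T)^{-1}\Omega=\Omega^{-1}\Lambda^{-1}\Omega.$$
Hence $\bar P=\Omega^{-1}+\sum_{i\ge0}L^i(L^i)^T$ satisfies $\mathcal R(\bar P)\preceq\bar P$. The iterates of $\mathcal R$ from $\Omega^{-1}$ therefore increase to a fixed point $P$ with $\Omega^{-1}+I\preceq P\preceq\bar P$. By monotonicity, $P_t\preceq P$ for all $t$.

To check the power, take determinants in $P-I=\Lambda(P^{-1}+cc^T)^{-1}\Lambda$:
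$$1+c^TPc=(ab)^2\det\big(I+(P-I)^{-1}\big)\le(ab)^2e^{\operatorname{Tr}\Omega}=1+p.$$
So $\mathbb EX_t^2\le p$ at every time.

To bound the error, note that $\frac{\varepsilon}{2a^2}I\preceq\Omega\preceq2\varepsilon I$. Together with the series for $\Omega$, this gives $\Lambda^{-i}\Omega\Lambda^{-i}\preceq\min(1,4a^{2-2i})\,\Omega$. Therefore
$$L^i(L^i)^T=\Omega^{-1}\Lambda^{-i}\Omega^2\Lambda^{-i}\Omega^{-1}\preceq2\varepsilon\min(1,4a^{2-2i})\,\Omega^{-1}.$$
The minima sum to at most $2+4/(a^2-1)$. Now $D\le\operatorname{Tr}\bar P$ gives (7). ∎

### C. Proof of Theorem 3

Under a linear code, all variables are jointly Gaussian and the prediction covariance is at least $I$. A scalar observation lowers it by a matrix of rank at most one, so the filtered covariance has an eigenvalue of at least 1. Hence $D_{t+1}\ge a^2+2$.

For the nonlinear code, let $\sigma:[0,\infty)\to\mathbb R^2$ be the unit-speed square spiral that starts at the origin and visits all of $\mathbb Z^2$. Put $\sigma(x)=0$ for $x<0$. The map $\sigma$ is 1-Lipschitz, and it reaches $n\in\mathbb Z^2$ at a parameter $x(n)\le(2\|n\|_\infty+1)^2$.

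Let $\hat S_0=0$ and $E_t=S_t-\hat S_t$, and let $n_t$ be a lattice point nearest to $AE_t$. Send $X_t=x(n_t)$ and set $\hat S_{t+1}=A\hat S_t+\sigma(Y_t)$. Then
$$|E_{t+1}|\le2^{-1/2}+|Z_t|+|W_t|.$$
So $(\mathbb E|E_t|^4)^{1/4}\le2^{-1/2}+3^{1/4}+8^{1/4}<4$ for all $t$, and $D\le16$. Finally,
$$\mathbb EX_t^2\le\mathbb E(2a|E_t|+2)^4\le(10a)^4<e^{10}a^4-1\le p.\qquad∎$$

## V. Conclusion and Future Work

Over a rank-one Gaussian channel operated close enough to the data-rate threshold, an expanding source of dimension at least two has error at least of order $a^2/\varepsilon$ under every code. For two modes, a normal gain matrix and well-conditioned process noise, coded Kalman filtering attains this order. Nonlinear coding can gain an unbounded factor on isotropic planar sources five nats above the threshold, but only a bounded factor as the threshold is approached.

Three questions remain open. First, the constant $c_k$ from this proof is extremely small, so Theorem 1 describes scaling and does not give a useful numerical bound. Second, we have not optimized the condition $\varepsilon\le(ab)^{-5}$, and the point at which the nonlinear advantage disappears is unknown. Third, we have not shown that (5) is tight for $k\ge3$. For $A=aI$, sending the coordinates in turn gives an error of order $a^{2(k-1)}/\varepsilon$ as $\varepsilon\to0$, and we do not know the optimal exponent of $a$ between $2$ and $2(k-1)$.
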